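# Queueing Stability and Multi-Round CSI Sharing in a Fully Loaded Single-Stream Network with Interference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much channel state information (CSI) the transmitters of a time-division duplex network must exchange to keep a fraction $\beta$ of the stability region of interference alignment with unlimited backhaul. We use the symmetric Rayleigh fading model of Deghel, Assaad, Debbah and Ephremides, with $M$ antennas per node, $2M-1$ single-stream pairs, equal powers and decoding threshold $\tau$. Probing takes at most a third of a slot. Their scheme shares quantized channel matrices in one round, whereas we allow any protocol with $r$ rounds of simultaneous broadcasts. For each fixed $r$, we prove that the minimum number of bits per cross link is
$$(1+o(1))\,\frac{M^2\log_2\tau}{2^r-1}$$
when $M\to\infty$, $\beta\to1$, the signal-to-noise ratio is much larger than $\tau$, and $\ln\tau$ is much larger than $\ln(M/(1-\beta))$. In this regime their bit count is optimal for one round, while two and three rounds divide it by three and seven. The lower bound is non-asymptotic and needs no relation between $\tau$ and $M$. It also holds when the receivers know all channels.

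## I. Introduction

Interference alignment (IA) [2] lets $2M-1$ transmitter-receiver pairs with $M$ antennas per node each send one stream without interference [3]. Its precoders depend on all the cross channels. In a time-division duplex (TDD) system a transmitter measures only the channels that leave it, and the rest of the CSI has to cross a backhaul.

Deghel, Assaad, Debbah and Ephremides [1] examined the effect of this exchange on the queues, as Huang and Lau [4] had done for zero forcing with limited feedback. In [1] each cross channel is quantized once with $B$ bits, and a stream is served when its signal-to-interference-plus-noise ratio (SINR) reaches $\tau$. Consider $N$ single-stream pairs with equal path losses. The estimate in [1, Sec. V-B] of the number of bits that retains a fraction $\beta$ of the perfect-CSI stability region becomes
$$B\approx Q\log_2\frac{\tau}{\beta^{-1/(N-1)}-1},\qquad Q=M^2-1. \tag{1}$$
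This formula describes one quantizer. It leaves open what a different use of the backhaul could achieve.

Sufficient feedback rates for IA were first given in [5], [6]. The closest scheme for TDD backhauls is that of Rezaee, Guillaud and Lindqvist [7], in which a transmitter describes only the column space of its stacked channels. It replaces the coefficient $Q$ by $M^2(N-2)/(N-1)$, a saving that vanishes in large networks. Cho et al. [8] obtain much larger savings from a closed-form solution for $M+1$ pairs. Rao, Ruan and Lau [9] trade antennas against feedback dimension, and de Kerret and Gesbert [10] find configurations in which incomplete CSI suffices. These works construct schemes, and they do not bound the cost of arbitrary interactive protocols.

Communication lower bounds for continuous problems go back to Abelson [11] and to Tsitsiklis and Luo [12]. Quantized Newton methods are analyzed in [13], and limits on the convergence order of iterations based on function evaluations are studied in [14]. We know of no earlier lower bound for IA that captures the dependence on the number of backhaul rounds.

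In this paper we consider the symmetric model of [1] with one stream per pair and $N=2M-1$. The transmitters may send arbitrary messages in $r$ rounds. We prove lower and upper bounds with the same leading term, $M^2\log_2\tau/(2^r-1)$, and explicit error terms (Theorem 3). For fixed $r$, the error in the lower bound is relatively small once $M$ and $\tau$ are large, $\beta$ is close to one, and noise alone rarely causes an outage. The upper bound has an additional term of order $M^2\ln(M/(1-\beta))$, as (1) does.

The factor $2^r-1$ arises because the leakage $\mathbf u^T\mathbf H\mathbf v$ is a product of three quantities. If the two filters are known to $a$ digits and the channel to $b$ digits, one inexpensive round determines the filters to $2a+b$ digits. The main task is to show that no other messages do better, although each transmitter knows its own channels exactly.

Section II gives the model, and Section III derives the information inequalities that we need. Section IV proves the lower bound. Section V presents the matching protocol and the resulting stability statement. Section VI concludes.

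*Notation:* Mutual information $I$, differential entropy $h$ and divergence $D$ are in nats. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathsf G$ is the law $\mathcal{CN}(0,\mathbf I)$ in the appropriate dimension. The letter $C$ denotes an absolute constant that may change from line to line.

## II. System Model

### A. Channel and Rate Model

There are $N=2M-1$ pairs, where $M\ge2$. The channel from transmitter $i$ to receiver $k$ is $\mathbf H_{ki}\in\mathbb C^{M\times M}$. All entries are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in each slot. A set $\mathcal L$ of $L$ pairs is active. With unit-norm combiners $\hat{\mathbf u}_k$ (conjugation is absorbed) and precoders $\hat{\mathbf v}_i$, the SINR of an active pair is
$$\gamma_k=\frac{\alpha|\hat{\mathbf u}_k^T\mathbf H_{kk}\hat{\mathbf v}_k|^2}{\sigma^2+\alpha\sum_{i\in\mathcal L\setminus\{k\}}|\hat{\mathbf u}_k^T\mathbf H_{ki}\hat{\mathbf v}_i|^2},$$
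where $\alpha$ is the common received power and $\sigma^2$ is the noise power.

Pair $k$ *succeeds* if it is active and $\gamma_k\ge\tau$. It is then offered $(1-L\theta)R$ bits of service, where $R$ is the fixed rate and $\theta$ is the probing cost per pair. We assume throughout that $\tau\ge16$ and $N\theta\le1/3$.

### B. CSI Sharing Over the Backhaul

Let $X_i$ consist of $(\mathbf H_{ki})_{k=1}^N$ and the private randomness of transmitter $i$, and write $X=(X_i)_i$. Let $\Pi_0$ be public randomness, independent of $X$, which also determines $\mathcal L$.

**Definition 1.** In round $t=1,\dots,r$ of an *$r$-round protocol*, each active transmitter $i$ broadcasts a message $W_{i,t}$ that is a function of $(X_i,\Pi_{t-1})$. It uses a binary prefix code determined by $\Pi_{t-1}$. The transcript becomes $\Pi_t=(\Pi_{t-1},W_{1,t},\dots,W_{N,t})$. At the end, $\hat{\mathbf v}_i$ is a function of $(X_i,\Pi_r)$, and $\hat{\mathbf u}_k$ is any function of $(X,\Pi_0)$.

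Inactive pairs are assigned empty messages and fixed unit vectors. Let $B_t$ be the expected number of bits sent in round $t$, divided by the number $N(N-1)$ of cross links. The *cost* of the protocol is $\sum_tB_t$.

The scheme of [1] is a one-round protocol. As in [1], delivering the combiners to the receivers is free. Replies from a central scheduler are functions of the transcript, so they are covered at no cost.

Each message involves only one of the independent inputs. By induction on $t$, the inputs $X_1,\dots,X_N$ are therefore conditionally independent given $\Pi_t$.

### C. Stability Region

With unlimited backhaul, the stability region of IA in [1] is
$$\Lambda_{\rm P}=\operatorname{conv}\{\mu(\|\mathbf s\|_1)\,\mathbf s:\mathbf s\in\{0,1\}^N\},\qquad \mu(L)=(1-L\theta)Re^{-\sigma^2\tau/\alpha}.$$

**Definition 2.** Let $\Lambda_r(B)$ be the closure of the set of nonnegative vectors dominated by the mean service vector of an $r$-round protocol of cost at most $B$. For $0<\beta<1$, put
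$$B_r^*(\beta)=\inf\{B:\ \beta\Lambda_{\rm P}\subseteq\Lambda_r(B)\}.$$

Public randomness includes time sharing. By the usual characterization through stationary randomized policies [15], $\Lambda_r(B)$ is the stability region under an average backhaul budget.

## III. Derivation of the Information Inequalities

In Sections III and IV we fix a protocol in which the expected number of successful pairs is at least $(1-\varepsilon)N$, where $0\le\varepsilon\le1$. Put
$$\ell=\ln\tau,\qquad \kappa=(\varepsilon+M^{-1/2})\ell+\ln\ell\ \ge1 .$$
Until Theorem 1, assume that $M\ge64$ and $\ell\ge8$. The integers $q=\lceil\max\{\sqrt M,M/\ell\}\rceil$ and $p=M-q$ then satisfy
$$8\le q\le M/4,\qquad \frac{q\ell}{M}+\frac{\ell}{q}+\ln\frac Mq\le C\kappa. \tag{2}$$

For a complex random vector $\mathbf x$, define $\mathsf D(\mathbf x|Z)=\mathbb E\,D(P_{\mathbf x|Z}\|\mathsf G)$. This quantity is superadditive over blocks of coordinates and invariant under unitary maps determined by $Z$. It also satisfies
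$$\mathsf D(\mathbf x|Y,Z)=\mathsf D(\mathbf x|Z)+I(\mathbf x;Y|Z),\qquad \mathsf D(\mathbf x|Z)\ge\max\{0,-h(\mathbf x|Z)\}.$$
We often use the variational inequality
$$\mathbb E_P\ln f\le D(P\|P')+\ln\mathbb E_{P'}f,\qquad f\ge0. \tag{3}$$

### A. Dithered Filters

For the analysis only, set
$$\mathbf u_k=\sqrt M(\hat{\mathbf u}_k+\tau^{-1/2}\boldsymbol\xi_k),\qquad \mathbf v_i=\sqrt M(\hat{\mathbf v}_i+\tau^{-1/2}\boldsymbol\xi_i'),\qquad F_{ki}=\frac{\mathbf u_k^T\mathbf H_{ki}\mathbf v_i}{M}.$$
The dithers $\boldsymbol\xi_k,\boldsymbol\xi'_i$ are uniform in the unit ball of $\mathbb C^M$, and independent of each other and of everything else. Write $\mathbf u=(\mathbf u_k)_k$ and $\mathbf v=(\mathbf v_i)_i$. Every block has squared norm in $[M/4,4M]$.

Given $(X,\Pi_0)$, the $2N$ blocks are independent and uniform on balls of volume $(\pi M/\tau)^M/M!$. Each has divergence $M\bar\ell$ from $\mathsf G$, where
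$$\bar\ell=\ell+\frac1M\ln\frac{M!}{M^M}+1+\frac{M}{(M+1)\tau}\in[\ell,\ell+2].$$

We measure leakage with the probability density $\phi(x)=(\tau e^{-\tau|x|^2}+e^{-|x|^2})/(2\pi)$ on $\mathbb C$.

**Lemma 1.** We have $\sum_{k\ne i}\mathbb E\ln\phi(F_{ki})\ge N(N-1)\ell-CN^2\kappa$.

*Proof.* Let $\mathcal S$ be the set of successful pairs, and let $\hat F_{ki}=\hat{\mathbf u}_k^T\mathbf H_{ki}\hat{\mathbf v}_i$. For $k\in\mathcal S$, the threshold condition gives
$$\tau\sum_{i\in\mathcal S\setminus\{k\}}|\hat F_{ki}|^2\le\|\mathbf H_{kk}\|^2.$$
We have $\mathbb E\|\mathbf H_{ki}\|^2\le CM$, and the dithers have covariance $\mathbf I/(M+1)$. Hence $\tau\,\mathbb E|F_{ki}-\hat F_{ki}|^2\le C$. The sum of $\tau|F_{ki}|^2$ over the cross links within $\mathcal S$ therefore has mean at most $CN^2$.

The sum of $|F_{ki}|^2$ over all cross links also has mean at most $CN^2$. To see this, consider the bilinear map $(\mathbf x,\mathbf y)\mapsto(\mathbf x_k^T\mathbf H_{ki}\mathbf y_i)_{k\ne i}$, with the largest block norm on each argument. Its norm is at most twice its maximum over two $1/4$-nets of the unit balls, each of size at most $9^{2NM}$. At a fixed pair of net points, the squared norm $Y$ of the image satisfies $\mathbb Ee^{Y/2}\le2^{N^2}$. The expected maximum of $Y$ is thus at most $CN^2$.

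Use $\ln\phi(x)\ge\ell-\tau|x|^2-C$ within $\mathcal S$. Use $\ln\phi(x)\ge-|x|^2-C$ on the other links, whose expected number is at most $2\varepsilon N^2$. ∎

**Lemma 2.** Let $\mathbf A$ have $m\le p$ independent rows with laws $\mathcal{CN}(0,s_j\mathbf I_M/M)$, where $s_j\ge1/4$. Then $\mathbb E\det(\mathbf A\mathbf A^H)^{-q}\le e^{4Mq}$.

*Proof.* By Gram–Schmidt, the determinant is at least $(4M)^{-m}$ times a product of independent unit-scale Gamma variables of shapes $j=M-m+1,\dots,M$. Such a variable has moment of order $-q$ equal to $(j-q-1)!/(j-1)!\le(j-q)^{-q}$. Since $\prod_j(j-q)\ge m!$, the expectation is at most $((4M)^m/m!)^q\le e^{4Mq}$. ∎

### B. Entropy of the Effective Channel

Let $\mathbf H_i$ be the $(N-1)M\times M$ matrix obtained by stacking $\mathbf H_{ki}$ for $k\ne i$, and put $\mathbf g_i=\mathbf H_i\mathbf v_i/\sqrt M$. The next lemma shows that a transmitter which is unsure of its final precoder cannot concentrate its bits on $\mathbf g_i$. The first step of the proof is an entropic relative of Busemann's random simplex inequality [16].

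**Lemma 3.** Let $O=(X_i,\Pi_t)$, and let $Z$ be a function of $O$ with $I(X_i;Z)<\infty$. Then
$$-\frac{h(\mathbf g_i|\mathbf v_i,Z)}{2M}\le\frac{I(X_i;Z)}{2M(M-2q)}+\mathsf D(\mathbf v_i|O)+CM\kappa .$$

*Proof.* **Step 1:** Given $O$, draw independent copies $\mathbf v^{(0)},\dots,\mathbf v^{(M)}$ of $\mathbf v_i$. Their conditional density is bounded. Hence the numbers
$$e_j=-\mathbb E\ln\Big(\operatorname{dist}^2\big(\mathbf v^{(0)},\operatorname{span}(\mathbf v^{(1)},\dots,\mathbf v^{(j)})\big)/M\Big),\qquad 0\le j<M,$$
are finite. They are also nondecreasing.

Put $K=\lfloor M/q\rfloor-1$ and $n=Kq>M-2q$. Expand $\mathbf v^{(0)}$ in the Gram–Schmidt basis of $\mathbf v^{(1)},\dots,\mathbf v^{(M)}$. For $1\le m\le K$, let $\mathbf x_m$ contain coordinates $mq+1,\dots,(m+1)q$. Its norm is at most the distance that defines $e_{mq}$.

In dimension $q$ we have $\mathbb E_{\mathsf G}\|\mathbf x\|^{-2(q-1)}=1/(q-1)!$. Unitary invariance, superadditivity and (3) give
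$$\mathsf D(\mathbf v_i|O)\ge\sum_{m=1}^K\mathsf D(\mathbf x_m)\ge(q-1)\sum_{m=1}^K\Big(e_{mq}-\ln\frac{eM}{q-1}\Big).$$
By monotonicity of the $e_j$,
$$\sum_{j<n}e_j\le\frac q{q-1}\mathsf D(\mathbf v_i|O)+M\ln\frac{eM}{q-1}. \tag{4}$$

**Step 2:** Write $\mathbf V=[\mathbf v^{(1)}\cdots\mathbf v^{(n)}]=\sqrt M\,\mathbf U\mathbf T$, where $\mathbf U$ has orthonormal columns and $\mathbf T$ is upper triangular. Then $\mathbb E\ln|\det\mathbf T|^2=-\sum_{j<n}e_j$. Subadditivity of entropy and a change of variables in each row yield
$$n\,h(\mathbf g_i|\mathbf v_i,Z)\ge h(\mathbf H_i\mathbf U\mathbf T|\mathbf V,Z)=h(\mathbf H_i\mathbf U|\mathbf V,Z)-(N-1)M\sum_{j<n}e_j .$$
Since $\mathbf H_i$ has law $\mathsf G$,
$$-h(\mathbf H_i\mathbf U|\mathbf V,Z)\le\mathsf D(\mathbf H_i|\mathbf V,Z)=I(\mathbf H_i;\mathbf V,Z)\le I(X_i;Z)+nM\bar\ell .$$
The last step uses $I(X_i;\mathbf V|Z)\le\mathsf D(\mathbf V|O)=n\,\mathsf D(\mathbf v_i|O)$ and $\mathsf D(\mathbf v_i|O)\le M\bar\ell$.

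Insert (4) and divide by $2Mn$. Since $(N-1)/(2n)\le1+4q/M$, the claim follows from (2). ∎

### C. Alignment by Chance

The next lemma limits how often a transmitter's channels and precoder fit combiners drawn independently of them. Its inequality is a weighted form of the Fourier bound for inner products of independent sources [17].

Fix $i$, and let $\mathbf u_{-i}=(\mathbf u_k)_{k\ne i}$. Choose disjoint sets $S_1,S_2\subseteq\{k:k\ne i\}$ of size $p$. Let $\mathbf A_m$ have rows $\mathbf u_k^T\mathbf H_{ki}/M$ for $k\in S_m$, and define
$$\Delta_i(\mathbf u_{-i},\mathbf H_i)=\det(\mathbf A_1\mathbf A_1^H)^{-1}+\det(\mathbf A_2\mathbf A_2^H)^{-1}.$$

**Lemma 4.** Consider any law under which $\mathbf u_{-i}$ is independent of $(\mathbf v_i,\mathbf H_i)$. Suppose that

- $\mathbf u_{-i}$ has Lebesgue density $f_1$;
- $\mathbf g_i$ has conditional Lebesgue density $f_2$ given $\mathbf v_i$;
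- $\mathbf v_i$ has conditional density $\rho$ with respect to $\mathsf G$, given $\mathbf H_i$.

Put $\omega(\mathbf x)=\mathbb E\,\Delta_i(\mathbf x,\mathbf H_i)$ and $\vartheta=q/(2M)$. Then, with each function evaluated at its random arguments,
$$\mathbb E\Big[(\omega\rho)^{\vartheta-1}(f_1f_2)^{-1/(2M)}\prod_{k\ne i}\phi(F_{ki})\Big]\le e^{CM\kappa}.$$

*Proof.* See Appendix A. ∎

## IV. Lower Bound for Arbitrary Protocols

We track the quantities
$$a_t=\frac{\mathsf D(\mathbf u|\Pi_t)}{NM},\qquad c_t=\frac1{NM}\sum_i\mathsf D(\mathbf v_i|X_i,\Pi_t),\qquad b_t=\frac{\ln2}{M^2}\sum_{s\le t}B_s .$$
Here $a_t$ measures what is publicly known about the final combiners, and $c_t$ measures what the transmitters know about their own final precoders. Both lie in $[0,\bar\ell]$. Since each transmitter must know its precoder at the end, $c_r=\bar\ell$.

Conditional independence of the inputs gives
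$$\sum_iI(\mathbf u;X_i|\Pi_t)\le I(\mathbf u;X|\Pi_t)=NM(\bar\ell-a_t). \tag{5}$$

### A. Consequences of Full Load

Put $Y_i=(X_i,\mathbf v_i)$ and $Y=(Y_i)_i$. Define the conditional total correlation
$$\mathsf{TC}_t=\mathbb E\,D\Big(P_{Y|\mathbf u,\Pi_t}\,\Big\|\,\prod_iP_{Y_i|\mathbf u,\Pi_t}\Big).$$

**Lemma 5.** We have $a_0\le C\kappa$, and $\mathsf{TC}_t\le CN^2\kappa$ for every $t$.

*Proof.* Expand the mean divergence of $P_{Y|\mathbf u,\Pi_0}$ from $\prod_i(P_{X_i}\times\mathsf G)$ in two ways:
$$NM(\bar\ell-a_0)+NM\bar\ell=\mathsf{TC}_0+\sum_i\mathbb E\,D(P_{Y_i|\mathbf u,\Pi_0}\|P_{X_i}\times\mathsf G).$$
Fix $\mathbf u$ and $\mathbf v_i$ with squared block norms at least $M/4$. Under $P_{X_i}$, the $F_{ki}$ are then independent complex Gaussian variables of variance at least $1/16$. Thus $\prod_{k\ne i}\phi(F_{ki})$ has mean at most $C^N$.

Apply (3) to this product, set to zero when $\|\mathbf v_i\|^2<M/4$, and use Lemma 1. We obtain
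$$NMa_0+\mathsf{TC}_0\le2NM\bar\ell-N(N-1)\ell+CN^2\kappa\le CN^2\kappa,$$
because $N-1=2M-2$.

It remains to show that $\mathsf{TC}_t\le\mathsf{TC}_{t-1}$, a principle familiar from secret key agreement [18]. Given $(\mathbf u,\Pi_{t-1})$, message $W_{i,t}$ is a function of $Y_i$. Conditioning the product law in $\mathsf{TC}_{t-1}$ on these messages leaves a product law. By the chain rule, $\mathsf{TC}_{t-1}$ is at least the mean divergence of $P_{Y|\mathbf u,\Pi_t}$ from that law. The product of the marginals minimizes divergence among product laws, so this is at least $\mathsf{TC}_t$. ∎

The next proposition says that, on average, transmitters know their own precoders no better than everyone knows the combiners.

**Proposition 1.** For every $t$, $c_t\le a_t+C\kappa$.

*Proof.* Let $\mathcal T$ be a set of $p$ transmitters. We bound $\mathsf D(\mathbf u|Y_{\mathcal T},\Pi_t)$ from both sides and average over all such sets.

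Let $\mathbf G_k$ have rows $(\mathbf H_{ki}\mathbf v_i)^T/M$ for $i\in\mathcal T\setminus\{k\}$. For a fixed value of $\mathbf v$, these matrices are independent under $P_X$ and satisfy Lemma 2. Since $I(\mathbf v;X)\le NM\bar\ell$, inequality (3) gives
$$-\sum_k\mathbb E\ln\det(\mathbf G_k\mathbf G_k^H)\le NM\bar\ell/q+4NM\le CN^2\kappa .$$

If $\mathbf u_k$ has law $\mathsf G$, the vector $(F_{ki})_{i\in\mathcal T\setminus\{k\}}=\mathbf G_k\mathbf u_k$ has density at most $1/\det(\mathbf G_k\mathbf G_k^H)$. Another application of (3) therefore gives
$$\mathsf D(\mathbf u|Y_{\mathcal T},\Pi_t)\ge\sum_{i\in\mathcal T}\sum_{k\ne i}\mathbb E\ln\phi(F_{ki})-CN^2\kappa .$$
By Lemma 1, the average of the right side is at least $p(N-1)\ell-CN^2\kappa$.

The total correlation of a subfamily is at most that of the whole family. Hence
$$\mathsf D(\mathbf u|Y_{\mathcal T},\Pi_t)=NMa_t+I(\mathbf u;Y_{\mathcal T}|\Pi_t)\le NMa_t+\mathsf{TC}_t+\sum_{i\in\mathcal T}I(\mathbf u;Y_i|\Pi_t).$$
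Moreover,
$$I(\mathbf u;Y_i|\Pi_t)\le I(\mathbf u;X_i|\Pi_t)+M\bar\ell-\mathsf D(\mathbf v_i|X_i,\Pi_t).$$
Averaging and using (5) and Lemma 5, we find
$$p(N-1)\ell\le NMa_t+pM(2\bar\ell-a_t-c_t)+CN^2\kappa .$$
Divide by $M^2$ and use (2). This gives $2\ell\le2a_t+2\ell-a_t-c_t+C\kappa$. ∎

### B. Impact of One Round

**Proposition 2.** If $t<r$ and $b_{t+1}\le\ell$, then $a_{t+1}\le a_t+c_t+b_{t+1}+C\kappa$.

*Proof.* Put $Z_i=(\Pi_t,W_{i,t+1})$. Given $Z_i$, the other messages of round $t+1$ are independent of $X_i$. Thus $P_{X_i|Z_i}=P_{X_i|\Pi_{t+1}}$, and $I(\mathbf u;X_i|Z_i)\le I(\mathbf u;X_i|\Pi_{t+1})$. It follows that
$$I(\mathbf u_{-i};\mathbf v_i,\mathbf H_i|Z_i)\le I(\mathbf u;X_i|\Pi_{t+1})+M\bar\ell-\mathsf D(\mathbf v_i|\mathbf H_i,Z_i). \tag{6}$$

For each value of $Z_i$, apply Lemma 4 to $P_{\mathbf u_{-i}|Z_i}\times P_{\mathbf v_i,\mathbf H_i|Z_i}$. The densities $f_1$ and $\rho$ exist because of the dithers. The density $f_2$ exists because $I(\mathbf H_i;\mathbf v_i,Z_i)<\infty$. Denote the corresponding function $\omega$ by $\omega_i$.

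Use the integrand of Lemma 4 in (3) to bound the left side of (6) from below. Since $\mathbb E\ln\rho=\mathsf D(\mathbf v_i|\mathbf H_i,Z_i)\ge0$, we obtain
$$
\begin{aligned}
I(\mathbf u;X_i|\Pi_{t+1})\ge{}&\sum_{k\ne i}\mathbb E\ln\phi(F_{ki})-M\bar\ell-CM\kappa\\
&-(1-\vartheta)\mathbb E\ln\omega_i+\frac{h(\mathbf u_{-i}|Z_i)}{2M}+\frac{h(\mathbf g_i|\mathbf v_i,Z_i)}{2M}.
\end{aligned}\tag{7}
$$
We now bound the averages over $i$ of the three terms on the second line.

**Step 1:** Fix a deterministic value $\mathbf x$ in the support of $\mathbf u$. Then $\omega_i(\mathbf x_{-i})=\mathbb E[\Delta_i(\mathbf x_{-i},\mathbf H_i)|\Pi_{t+1}]$. Jensen's inequality, conditional independence of the inputs and Lemma 2 give
$$\mathbb E\prod_i\omega_i(\mathbf x_{-i})^q\le\mathbb E\prod_i\Delta_i(\mathbf x_{-i},\mathbf H_i)^q\le(2^qe^{4Mq})^N .$$
Apply (3) to the joint law of $(\mathbf u,\Pi_{t+1})$ and the product of its marginals. Since $I(\mathbf u;\Pi_{t+1})\le NM\bar\ell$,
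$$\frac1N\sum_i\mathbb E\ln\omega_i\le\frac{M\bar\ell}q+5M\le CM\kappa .$$

**Step 2:** We have $-h(\mathbf u_{-i}|Z_i)\le\mathsf D(\mathbf u|X_i,\Pi_t)=NMa_t+I(\mathbf u;X_i|\Pi_t)$. By (5),
$$-\frac1N\sum_i\frac{h(\mathbf u_{-i}|Z_i)}{2M}\le Ma_t+\frac{\bar\ell}2 .$$

**Step 3:** The inputs are independent, and the entropy of a prefix-coded transcript is bounded by its mean length. Hence
$$\sum_iI(X_i;Z_i)\le I(X;\Pi_{t+1})\le N(N-1)M^2b_{t+1}.$$
Lemma 3, (2) and $b_{t+1}\le\ell$ now give
$$-\frac1N\sum_i\frac{h(\mathbf g_i|\mathbf v_i,Z_i)}{2M}\le M(b_{t+1}+c_t)+CM\kappa .$$

Average (7), and use (5) and Lemma 1. The result is
$$M(\bar\ell-a_{t+1})\ge(N-1)\ell-M\bar\ell-M(a_t+c_t+b_{t+1})-CM\kappa .$$
The claim follows because $2M\bar\ell-(N-1)\ell\le CM\kappa$. ∎

### C. Impact of the Number of Rounds

**Theorem 1.** Let $M\ge2$, $N=2M-1$, $\tau\ge16$ and $0\le\varepsilon\le1$. If an $r$-round protocol has at least $(1-\varepsilon)N$ successful pairs on average, then
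$$\frac1{M^2}\sum_{t=1}^r(2^{r-t+1}-1)B_t\ \ge\ \log_2\tau-C2^r\big[(\varepsilon+M^{-1/2})\ln\tau+\ln\ln\tau\big].$$

*Proof.* If $M<64$ or $\ell<8$, the right side is negative for a large enough $C$. If $b_r>\ell$, the left side exceeds $\log_2\tau$.

In the remaining case, Lemma 5 and Propositions 1 and 2 give
$$a_0\le C\kappa,\qquad a_{t+1}\le2a_t+b_{t+1}+C\kappa.$$
Therefore
$$\ell\le c_r\le a_r+C\kappa\le\sum_{t=1}^r2^{r-t}b_t+C2^r\kappa .$$
Substituting the definition of $b_t$ completes the proof. ∎

A first-round bit has more than twice the weight of any later bit. When the error term is negligible, a protocol whose cost approaches the bound must therefore spend almost all its bits in the first round.

## V. Algorithmic Design and Stability Analysis

### A. A Matching Protocol

Let $H$ denote the family of cross channels. For $\mathbf z=(\mathbf x_1,\dots,\mathbf x_N,\mathbf y_1,\dots,\mathbf y_N)\in\mathbb C^{2NM}$, put $\mathcal F_H(\mathbf z)=(\mathbf x_k^T\mathbf H_{ki}\mathbf y_i)_{k\ne i}$. Let $J_H$ be the Jacobian of this map. Then
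$$\mathcal F_H(\mathbf z+\mathbf w)=\mathcal F_H(\mathbf z)+J_H(\mathbf z)\mathbf w+\mathcal F_H(\mathbf w). \tag{8}$$
The first two terms on the right are determined by $2M$ numbers per link. Only the last term involves the whole matrices, and it is of second order in $\mathbf w$.

Call $H$ *$\Gamma$-good* if its entries have modulus at most $\Gamma$, and $\mathcal F_H$ has a zero with unit-norm blocks at which $J_H$ has a right inverse of norm at most $\Gamma$.

**Lemma 6.** There is an absolute constant $C_0\ge1$ such that, for $0<\varepsilon\le1/2$ and $\Gamma=(N/\varepsilon)^{C_0}$, the family $H$ is $\Gamma$-good with probability at least $1-\varepsilon$.

*Proof.* See Appendix B. ∎

Take $\varepsilon=(1-\beta)/2$ and $\Gamma$ as in Lemma 6. For large absolute constants $C_1,C_2$, put
$$\lambda=\Gamma^{-C_2}\tau^{-1/(2(2^r-1))},\qquad\delta_t=\lambda^{2^t-1},$$
so that $\delta_{t+1}=\lambda\delta_t^2$. Every quantizer below is a fixed-length square-grid quantizer with range $\Gamma^2$ and an overflow symbol.

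**Algorithm 1.**

1. Replace every cross channel that involves an inactive pair by an independent public Gaussian matrix. Everyone can then compute the messages of the inactive transmitters.
2. In round 1, broadcast all cross-channel entries with mesh $\Gamma^{-C_1}\lambda$. By a fixed rule, choose a $\Gamma$-good $H'$ in the announced cell, and a zero $\mathbf z_1$ that witnesses its goodness.
3. In round $t+1$, for $1\le t<r$, transmitter $i$ broadcasts $\mathbf H_{ki}\mathbf y_i$ and $\mathbf x_k^T\mathbf H_{ki}$ for $k\ne i$, evaluated at $\mathbf z_t$, with mesh $\Gamma^{-C_1}\delta_{t+1}$. These give estimates $\tilde{\mathcal F}$ and $\tilde J$ of $\mathcal F_H(\mathbf z_t)$ and $J_H(\mathbf z_t)$. Set $\mathbf z_{t+1}=\mathbf z_t+\mathbf w$, where $\mathbf w$ is a least-norm solution, chosen by a fixed rule, of
$$\tilde{\mathcal F}+\tilde J\mathbf w+\mathcal F_{H'}(\mathbf w)=0. \tag{9}$$
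4. Use the normalized blocks of $\mathbf z_r$ as combiners and precoders. If any step is impossible, use fixed unit vectors.

Step 3 is a quantized Newton-type step that also retains the quadratic term learned in round 1.

**Theorem 2.** Let $r\ge1$ and $0<\beta<1$. For every active set $\mathcal L$ there is an $r$-round protocol that offers each active pair a mean service of at least $\beta\mu(L)$, at cost at most
$$M^2\Big[\frac{\log_2\tau}{2^r-1}+C\frac{\ln\tau}M+C\ln\frac M{1-\beta}\Big].$$

*Proof.* We may assume $2^r\le M$. Otherwise we use $r'=\lfloor\log_2M\rfloor$ rounds, for which $1/(2^{r'}-1)\le4/M$.

**Step 1: Accuracy.** If the entries of a channel family $E$ have modulus at most $a$, then
$$\|\mathcal F_E(\mathbf z)\|\le aM\|\mathbf z\|^2,\qquad\|J_E(\mathbf z)\|\le aM\|\mathbf z\|. \tag{10}$$
In this step, $C$ does not depend on $C_1$ or $C_2$. Suppose that $H$ is $\Gamma$-good, so that $H'$ exists. We prove by induction that
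$$\|\mathcal F_H(\mathbf z_t)\|\le\delta_t,\qquad\|\mathbf z_{t+1}-\mathbf z_t\|\le8\Gamma\delta_t .$$
The first bound for $t=1$ follows from (10) with $E=H-H'$.

At stage $t$, the earlier increments give $\|\mathbf z_t-\mathbf z_1\|\le16\Gamma\lambda$, so no quantizer overflows. By (10), $\|\tilde J-J_{H'}(\mathbf z_1)\|\le\Gamma^C\lambda$. For large $C_2$, the matrix $\tilde J$ thus has a right inverse $\tilde J^+$ of norm at most $2\Gamma$. Also $\|\tilde{\mathcal F}\|\le2\delta_t$.

By (10) again, the map $\mathbf w\mapsto-\tilde J^+(\tilde{\mathcal F}+\mathcal F_{H'}(\mathbf w))$ is a contraction of the ball of radius $8\Gamma\delta_t$ into itself. Its fixed point solves (9), which proves the bound on the increment.

Subtracting (9) from (8) gives
$$\mathcal F_H(\mathbf z_{t+1})=(\mathcal F_H(\mathbf z_t)-\tilde{\mathcal F})+(J_H(\mathbf z_t)-\tilde J)\mathbf w+\mathcal F_{H-H'}(\mathbf w).$$
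Each term has norm at most $\Gamma^{C-C_1}\lambda\delta_t^2$. A large $C_1$ completes the induction.

**Step 2: Service.** When $H$ is $\Gamma$-good, all blocks of $\mathbf z_r$ have norm at least $1/2$. After normalization, the total leakage is at most $16\delta_r^2\le\varepsilon/\tau$. The filters do not depend on the direct channels, so each direct gain is conditionally exponential with mean one. Every active pair therefore succeeds with probability at least
$$(1-\varepsilon)e^{-\varepsilon}e^{-\sigma^2\tau/\alpha}\ge\beta e^{-\sigma^2\tau/\alpha}.$$

**Step 3: Cost.** Round 1 uses at most $M^2(2\log_2(1/\lambda)+C\ln\Gamma)$ bits per link. Round $t\ge2$ uses at most $2M(2\log_2(1/\delta_t)+C\ln\Gamma)$. Since $\sum_{t\le r}(2^t-1)\le2(2^r-1)$, the later rounds together use at most $4M\log_2\tau+CM2^r\ln\Gamma$. The claim follows from $2^r\le M$. ∎

The scheduler can remain unchanged. Since every active pair is offered at least $\beta\mu(L)$ on average, the usual drift argument shows that the perfect-case Max-Weight rule of [1] stabilizes the interior of $\beta\Lambda_{\rm P}$.

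### B. Comparison with the Perfect Case in Terms of Stability

**Theorem 3.** Consider the symmetric single-stream system with $M\ge2$, $N=2M-1$, $N\theta\le1/3$ and $\tau\ge16$. Let $r\ge1$ and $0<\beta<1$, and put $\eta=1-\beta e^{-\sigma^2\tau/\alpha}$. Then
$$-C\big[(\eta+M^{-1/2})\ln\tau+\ln\ln\tau\big]\ \le\ \frac{B_r^*(\beta)}{M^2}-\frac{\log_2\tau}{2^r-1}\ \le\ C\Big[\frac{\ln\tau}M+\ln\frac M{1-\beta}\Big].$$

*Proof.* The upper bound follows from Theorem 2 by time sharing.

For the lower bound, suppose that $\beta\Lambda_{\rm P}\subseteq\Lambda_r(B)$. Then $\beta\mu(N)(1,\dots,1)\in\Lambda_r(B)$. Since $\eta>0$, some protocol of cost at most $B$ has mean total service at least $(1-2\eta)N(1-N\theta)R$.

Let $S\le L$ be its number of successful pairs. By concavity,
$$S(1-L\theta)\le S(1-S\theta)\le N(1-N\theta)-(1-2N\theta)(N-S).$$
Taking expectations and using $N\theta\le1/3$ gives $\mathbb E(N-S)\le4\eta N$. Apply Theorem 1 with $\varepsilon=\min\{1,4\eta\}$, and bound each weight by $2^r-1$. ∎

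**Corollary 1.** Fix $r$, and keep the assumptions of Theorem 3.

(i) If $M\to\infty$, $\eta\to0$ and $\ln\tau/\ln(M/(1-\beta))\to\infty$, then
$$\frac{B_r^*(\beta)}{Q\log_2\tau}\to\frac1{2^r-1}.$$

(ii) There are positive constants $\tau_r,M_r,\eta_r$, depending only on $r$, such that $B_r^*(\beta)\ge2^{-r}Q\log_2\tau$ whenever $\tau\ge\tau_r$, $M\ge M_r$ and $\eta\le\eta_r$.

*Proof.* Divide the bounds of Theorem 3 by $\log_2\tau$. ∎

In the regime of (i), formula (1) equals $(1+o(1))Q\log_2\tau$. It is thus asymptotically optimal among one-round protocols, and $r$ rounds improve it by the factor $2^r-1$ and no more.

Part (ii) covers a growing network with a fixed, sufficiently large threshold. There, any bounded number of rounds still needs a number of bits proportional to the number of channel coefficients, which is of order $M^4$ in total.

## VI. Conclusion

We bounded the backhaul cost of keeping most of the stability region of a fully loaded single-stream network, over all $r$-round protocols. The bounds match at $M^2\log_2\tau/(2^r-1)$ bits per link in the regime of Corollary 1(i).

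At a fixed threshold, a factor of order $\ln M$ remains between the two bounds. The lower bound is informative only when $\eta$ and $M^{-1/2}$ are small compared with $2^{-r}$. Some restriction on the load is necessary, since $M$ pairs can be served by local zero forcing with no exchange. We have not treated several streams per pair, power control, or the computation needed to find the first-round solution.

## Appendix A: Proof of Lemma 4

We use Beckner's sharp Hausdorff–Young inequality [19]. Let $q\ge2$ and $1/q+1/q'=1$. The Fourier transform on $\mathbb R^n$ with kernel $e^{-2\pi\mathrm i\,x\cdot\xi}$ satisfies
$$\|\hat f\|_q\le\big(q'^{1/q'}q^{-1/q}\big)^{n/2}\|f\|_{q'}\le(e/q)^{n/(2q)}\|f\|_{q'}. \tag{11}$$

**Step 1: Decomposition.** Write $\phi(x)=\int\hat\phi(w)e^{2\pi\mathrm i\operatorname{Re}(wx)}dw$. Then $0\le\hat\phi\le1$ and $\|\hat\phi\|_1=\phi(0)\le\tau$.

Fix a smooth $\chi\ge0$, supported in $e^{-1}\le|w|^2\le e$, with $\sum_{s\in\mathbb Z}\chi(e^{-s/2}w)=1$ for $w\ne0$. Define $\psi_s$ by $\hat\psi_s(w)=\hat\phi(w)\chi(e^{-s/2}w)$. Then $\phi=\sum_s\psi_s$, with $\sum_s\|\psi_s\|_\infty<\infty$, and
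$$\|\psi_s\|_1\le C,\qquad\|\psi_s\|_\infty\le\|\hat\psi_s\|_1\le C\nu_s,\qquad\nu_s=\min\{e^s,\tau\}.$$
The first bound holds because $\psi_s$ is the convolution of $\phi$ with a function whose $L^1$ norm does not depend on $s$.

For $K>1$, let $\mathcal E$ be the event that $\omega,\rho,f_1,f_2$ all lie in $[1/K,K]$. For $\mathbf s=(s_k)_{k\ne i}\in\mathbb Z^{N-1}$, define
$$\mathcal B_{\mathbf s}(z)=\mathbb E\Big[1_{\mathcal E}\,(\omega\rho)^{z-1}(f_1f_2)^{-z/q}\prod_{k\ne i}\psi_{s_k}(F_{ki})\Big].$$
This function is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1$.

**Step 2: The line $\operatorname{Re}z=0$.** Take absolute values. The factor $1/\rho$ lets us bound the expectation over $\mathbf v_i$ by an integral against $\mathsf G$. Under $\mathsf G$, the vector $(F_{ki})_{k\in S_m}=\mathbf A_m\mathbf v_i$ has density at most $1/\det(\mathbf A_m\mathbf A_m^H)$.

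Use the $L^1$ bound on $\psi_{s_k}$ for $k\in S_m$, and the $L^\infty$ bound for the other $k$. The mean of the inverse determinant over $\mathbf H_i$ is at most $\omega$. Hence
$$|\mathcal B_{\mathbf s}(z)|\le C^M\prod_{k\notin S_m\cup\{i\}}\nu_{s_k},\qquad m=1,2.$$
Only $2q-2$ indices $k\ne i$ lie outside $S_1\cup S_2$. The geometric mean of the two bounds gives
$$|\mathcal B_{\mathbf s}(z)|\le C^M\tau^q\prod_{k\ne i}\nu_{s_k}^{1/2}. \tag{12}$$

**Step 3: The line $\operatorname{Re}z=1$.** The weight in $\mathcal B_{\mathbf s}(z)$ is a product of two factors. One depends on $\mathbf u_{-i}$ and has modulus at most $f_1^{-1/q}$. The other depends on $(\mathbf v_i,\mathbf H_i)$ and has modulus at most $f_2^{-1/q}$.

Condition on $\mathbf v_i$, and replace the second factor by its conditional mean given $\mathbf g_i$. The conditional expectation takes the form
$$\iint\varphi_1(\mathbf x)\varphi_2(\mathbf y)\prod_{k\ne i}\psi_{s_k}\big(\mathbf x_k^T\mathbf y_k/\sqrt M\big)\,d\mathbf x\,d\mathbf y,$$
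where $|\varphi_j|\le f_j^{1/q'}$, so that $\|\varphi_j\|_{q'}\le1$.

Insert the Fourier representation of each $\psi_{s_k}$. For fixed frequencies $(w_k)$, the integral over $\mathbf y$ is the Fourier transform of $\varphi_2$ at $(w_k\mathbf x_k/\sqrt M)_k$, up to a real isometry of the argument. Apply Hölder's inequality in $\mathbf x$, change variables, and use (11) with $n=2M(N-1)$. The double integral at these frequencies has modulus at most
$$\prod_{k\ne i}\Big(\frac{eM}{q|w_k|^2}\Big)^{M/q}.$$
On the support of $\hat\psi_{s_k}$ we have $|w_k|^2\ge e^{s_k-1}$. Therefore
$$|\mathcal B_{\mathbf s}(z)|\le C^M\prod_{k\ne i}\nu_{s_k}\big(e^{2-s_k}M/q\big)^{M/q}. \tag{13}$$

**Step 4: Interpolation.** As in Stein's interpolation method [20], apply Hadamard's three-lines theorem to (12) and (13). Since $\vartheta M/q=1/2$,
$$|\mathcal B_{\mathbf s}(\vartheta)|\le C^M\tau^q\prod_{k\ne i}(M/q)^{1/2}\,\nu_{s_k}^{(1+\vartheta)/2}e^{-s_k/2}.$$
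Splitting the sum at $s=\ell$ shows that
$$\sum_{s\in\mathbb Z}\nu_s^{(1+\vartheta)/2}e^{-s/2}\le C\tau^{\vartheta/2}/\vartheta.$$
It follows from (2) that
$$\sum_{\mathbf s}|\mathcal B_{\mathbf s}(\vartheta)|\le C^M\tau^{3q/2}(M/q)^{3M}\le e^{CM\kappa}.$$
The sum $\sum_{\mathbf s}\mathcal B_{\mathbf s}(\vartheta)$ is the expectation in the lemma, restricted to $\mathcal E$. Let $K\to\infty$ and use monotone convergence. ∎

## Appendix B: Proof of Lemma 6

We average the condition number over all solutions, following Shub and Smale [21]. The resulting matching counts are compared through short augmenting paths, as in [22].

**Step 1: Reduction to matchings.** Regard the alignment solutions as points of $(\mathbb P^{M-1})^{2N}$. The system is almost surely feasible [3] and has as many equations as unknowns. Its number of solutions is therefore almost surely a positive constant [23, Lemma 1]. By Sard's theorem, almost surely every solution is nondegenerate.

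At a solution with unit-norm blocks, let $J$ be the restriction of $J_H$ to the perturbations orthogonal to each block. This is a square matrix of order $N(N-1)$.

Let $J_0$ be a random matrix with one row for each cross link and $M-1$ columns for each node. Row $(k,i)$ has independent $\mathcal{CN}(0,1)$ entries in the columns of receiver $k$ and transmitter $i$, and zeros elsewhere. Different rows are independent. By unitary invariance, $J_0$ has the law of $J$ conditional on a prescribed point being a solution.

The area (Kac–Rice) formula, which also underlies [23, Theorem 1], gives
$$\mathbb E\sum_{\text{solutions}}f(J)=c\,\mathbb E\big[|\det J_0|^2f(J_0)\big]$$
for every nonnegative measurable function $f$ of the singular values. The constant $c>0$ does not depend on $f$.

Let $n_0$ count the perfect matchings between rows and columns in the support of $J_0$. Let $n_1$ count the matchings that miss exactly one row and one column. Expanding the determinant and its cofactors gives
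$$\mathbb E|\det J_0|^2=n_0,\qquad\mathbb E\big[|\det J_0|^2\|J_0^{-1}\|_F^2\big]=n_1,$$
where $\|\cdot\|_F$ is the Frobenius norm. The number of solutions is thus $cn_0$, and
$$\mathbb E\min_{\text{solutions}}\|J^{-1}\|_F^2\le n_1/n_0. \tag{14}$$

**Step 2: Comparing the counts.** The cross links form an $(N-1)$-regular bipartite graph on $2N$ nodes. Take a matching counted by $n_1$, and orient each matched link toward the node that owns its column. Let $x$ be the node with a free column, and let $e_0$ be the unmatched link. If $x$ is an end of $e_0$, the matching extends at once.

Otherwise, orient $e_0$ toward one of its ends, $y$. Out-degree minus in-degree is then $2$ at $x$, $-2$ at $y$, and zero elsewhere. All in-degrees and out-degrees are at most $M$.

A set $U$ of at most $N$ nodes has at least
$$(N-1)|U|-|U|^2/2\ge|U|(N-2)/2$$
boundary links. If $y\notin U$, at least half of them point outward. If also $|U|\ge M$, these reach at least $(N-2)/4$ new nodes.

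Within one step, $x$ reaches $M+1$ nodes, counting itself. Within three steps, it therefore reaches either $y$ or more than $N$ nodes. The same holds backward from $y$. Hence there is a directed path from $x$ to $y$ of length at most six.

Stop a shortest such path when it first meets an end of $e_0$. Reassign its links in order, giving each the column currently free at its tail. Then give $e_0$ the last column freed. This produces a perfect matching and changes at most seven rows. Each perfect matching arises from at most $N^C$ matchings in this way, so $n_1\le N^Cn_0$.

By (14) and Markov's inequality, the right-inverse condition fails with probability at most $N^C\Gamma^{-2}$. Some entry of $H$ exceeds $\Gamma$ in modulus with probability at most $N^2M^2\Gamma^{-2}$. A large enough $C_0$ proves the lemma. ∎
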